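# How Fast Can Zap Be? Acceleration and Lower Bounds for the Newton–Raphson Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Zap stochastic approximation follows the Newton–Raphson flow in order to solve root-finding problems that are neither monotone nor contractive. This paper studies the cost of such problems for arbitrary algorithms, in arbitrary dimension. The Jacobian of the mean field is assumed to be $L$-Lipschitz, with singular values in $[\mu,\kappa\mu]$ everywhere. From an initial residual $\Delta$, the damped Newton method needs $O(T)$ steps to reach the region of fast convergence, where $T=L\Delta/\mu^2$. Three results are obtained:

(i) For every fixed $\kappa$, the classical bound can be improved by a power of $T$. A recursive secant extrapolation uses $O(T^{1-c/\kappa^2}\log 2\kappa)$ evaluations.

(ii) For all sufficiently large $\kappa$, every randomized algorithm needs $\kappa^{-C}T^{1-C/\kappa^{1/7}}$ evaluations to halve the residual, even if it receives derivatives of all orders. Hence damped Newton is optimal up to logarithmic factors once $\kappa\ge\log^7T$.

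(iii) With bounded i.i.d. noise, small target residual, large $T$ and unrestricted $\kappa$, a batch form of Zap has minimax optimal sample complexity up to logarithmic factors, including its transient. The upper bound extends to Markovian noise, and one further step gives the optimal asymptotic covariance.

**Keywords:** Stochastic approximation, Newton's method, oracle complexity, reinforcement learning

## 1 Introduction

Many reinforcement learning algorithms seek a root of a mean field

$$\bar f(\theta)=\mathsf E[f(\theta,\Phi)],\qquad \theta\in\mathbb R^d .$$

With off-policy data or nonlinear function approximation, the ODE $\frac{d}{dt}\vartheta=\bar f(\vartheta)$ may be unstable. Chen, Devraj, Bušić and Meyn [1] address this by designing a stochastic approximation (SA) algorithm around a regularized version of the Newton–Raphson flow

$$\tfrac{d}{dt}\vartheta=-A(\vartheta)^{-1}\bar f(\vartheta),\qquad A=\partial\bar f. \tag{1}$$

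Along (1) the residual decays as $e^{-t}$, whatever the eigenvalues of $A$. Finite-time bounds are left open in [1, Section 2.1, item V].

The rate $e^{-t}$ does not measure cost, because the flow has to be discretized. The Zap program [1, 2] seeks the fastest possible algorithm, and the asymptotic covariance settles that question only after the transient has ended. The subject of this paper is the transient.

**Assumption A1.** The map $\bar f:\mathbb R^d\to\mathbb R^d$ is $C^1$, and $\|\bar f(0)\|\le\Delta$. For all $\theta,\theta',v$,

$$\mu\|v\|\le\|A(\theta)v\|\le\kappa\mu\|v\|,\qquad \|A(\theta)-A(\theta')\|\le L\|\theta-\theta'\|.$$

By Hadamard's theorem [3], a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. So there is a unique root $\theta^*$, and $\bar f^{-1}$ is $1/\mu$-Lipschitz. After rescaling $\theta$ and $\bar f$, the only remaining parameters are $\kappa$ and

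$$T=L\Delta/\mu^2 .$$

It is assumed throughout that $T\ge1$. The letters $c$ and $C$ denote positive absolute constants.

Let $\mathcal N(T,\kappa)$ be the least number of evaluations of $(\bar f,A)$ that suffices, in every dimension and for every map satisfying A1, to find $\theta$ with $\|\bar f(\theta)\|\le\Delta/2$ with probability at least $3/4$. The classical bound is $\mathcal N=O(T)$.

**Theorem 1.1.** *For all $\kappa\ge1$,*

$$\mathcal N(T,\kappa)\le C\,T^{\,1-1/(320\kappa^2)}\log(2\kappa).$$

*For all $\kappa$ exceeding an absolute constant,*

$$\mathcal N(T,\kappa)\ge\big\lfloor\kappa^{-C}\,T^{\,1-C/\kappa^{1/7}}\big\rfloor.$$

*In particular, $\mathcal N(T,\kappa)\ge T/\log^CT$ when $T$ is large and $\kappa\ge\log^7T$.*

The optimal exponent is therefore below one for each $\kappa$, and it approaches one at a polynomial rate in $\kappa$. A gap remains between the powers $\kappa^{-2}$ and $\kappa^{-1/7}$.

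The contributions are as follows.

(i) An accelerated discretization of (1) is given in Thm. 2.1. It extrapolates along secants at all scales. Each failed extrapolation consumes part of a bounded energy, so failure cannot persist over many scales.

(ii) A lower bound for all algorithms is given in Thm. 2.2. The difficulty is that the hard map must conceal its root from the Jacobian oracle while remaining well conditioned *everywhere*. This is achieved with a cascade of planar reflections, whose angles depend on the sum of two tail norms.

(iii) Matching upper and lower bounds on sample complexity, up to logarithms, are given in Thm. 2.3 for i.i.d. noise and unrestricted $\kappa$.

All results concern smooth mean fields. The upper bounds can be applied to TD-learning or softmax Q-learning when A1 holds, but not to the kinks created by a hard maximum.

**Literature review.** The flow (1) goes back at least to Smale [4]. For damped Newton methods see Bank and Rose [5]; bounds of order $T$ are given by Nesterov [6] and by Polyak and Tremba [7]. No dimension-free $o(T)$ bound for general fixed $\kappa$, and no nearly linear lower bound under global invertibility, appears to have been known.

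Secant predictors are standard in numerical continuation [8]. The energy argument used here comes from quantitative differentiation, according to which a Lipschitz curve is nearly straight at most scales [9].

Random rotations, chains that reveal one coordinate per query, and soft projections are taken from the lower bounds of Carmon, Duchi, Hinder and Sidford [10]. Slowing a chain with Bernoulli noise is taken from [11]. The hard instances in those papers concern stationary points and are not required to be invertible. The construction below also draws on the cyclic shift, on which GMRES stagnates [12], on the factorization of unitary Hessenberg matrices into planar reflections [13], and on John's spiral maps [14].

Stochastic Newton–Raphson and its optimal covariance go back to Ruppert [15]. Finite-time results are available under additional structure, for example for stable linear recursions [16], for Gauss–Newton TD-learning with target networks [17], and for monotone equations [18]. Mehta and Meyn [19] show that the projected Bellman equation may have no root or several roots, so some non-degeneracy assumption is unavoidable.

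## 2 The Cost of Following the Newton–Raphson Flow

### 2.1 Acceleration

The flow (1) traces the preimage under $\bar f$ of a line segment. Algorithm 1 follows the first half of a segment and then guesses the far endpoint by extrapolation. If the guess is good, only a short correction remains. Otherwise the guess is discarded and the second half is followed in the same way.

Let $e=\mu^2/(256\kappa L)$. An evaluation $(\hat f,\hat A)$ at $\theta$ is called *accurate* if $\|\hat f-\bar f(\theta)\|\le e/8$ and $\|\hat A-A(\theta)\|\le\mu/8$.

---

**Algorithm 1** $\mathrm{Move}(\theta,a,b)$

**Input:** $\theta,a,b\in\mathbb R^d$ with $\|\bar f(\theta)-a\|\le e$. Let $\ell=\|b-a\|$ and $m=(a+b)/2$.

1. If $\ell\le\mu^2/(8L)$, perform $\lceil\log_2 64\kappa\rceil$ steps $\theta\leftarrow\theta-\hat A(\theta)^{-1}(\hat f(\theta)-b)$ and return $\theta$.
2. Set $\theta_1=\mathrm{Move}(\theta,a,m)$.
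3. Set $\theta_2=2\theta_1-\theta$ and $a'=\hat f(\theta_2)$.
4. If $\|a'-b\|\le\ell/4$, return $\mathrm{Move}(\theta_2,a',b)$.
5. Otherwise return $\mathrm{Move}(\theta_1,m,b)$.

---

**Theorem 2.1.** *Suppose that A1 holds and that all evaluations are accurate. Then $\mathrm{Move}(0,\hat f(0),0)$ returns $\theta$ with $\|\bar f(\theta)\|\le e$, using at most $C\,T^{1-1/(320\kappa^2)}\log(2\kappa)$ evaluations.*

The output lies in the region where exact Newton steps converge quadratically. The proof is in Appendix A.

### 2.2 Limits to acceleration

A *local query* at $\theta$ returns the germ of $\bar f$ at $\theta$, and hence all derivatives there.

**Theorem 2.2.** *There are constants $C,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and suppose that*

$$n_*:=\kappa^{-C}\,T^{\,1-C/\kappa^{1/7}}\ge1 .$$

*Then for some $d\le T^8$ there is a distribution on $C^\infty$ maps satisfying A1 under which every randomized algorithm with fewer than $n_*$ local queries achieves $\|\bar f(\theta)\|\le\Delta/2$ with probability at most $1/8$.*

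Thm. 1.1 follows from Thms. 2.1 and 2.2. For its last assertion take $\kappa=\log^7T$, and note that $\mathcal N$ is nondecreasing in $\kappa$.

The proof is in Appendix B, and the idea is as follows. On large inputs the hard map resembles a signed cyclic shift of hidden orthonormal vectors $v_1,\dots,v_N$. Inverting it at a multiple of $v_1$ requires knowledge of $v_N$, and function values reveal only one new vector per query.

The Jacobian of an exact shift would reveal every vector at once. The map is therefore made equal to the identity on any tail of small coordinates. The transition from identity to shift is spread over all scales, and the main task is to show that distortion does not accumulate across them.

### 2.3 Zap stochastic approximation

Let $\Phi$ be an irreducible aperiodic Markov chain on a finite set, with mixing time $\tau$. At time $n$ an algorithm chooses $\theta_n$ and observes $f(\theta_n,\Phi_{n+1})$ and $\partial_\theta f(\theta_n,\Phi_{n+1})$.

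**Assumption A2.** Each $f(\cdot,z)$ is $C^1$, and $\|f(\theta^*,z)\|\le\sigma$. The matrix $D=\partial_\theta f(\theta,z)-A(\theta)$ satisfies, for all $\theta$ and $z$,

$$\|D\|\le\nu\mu,\qquad \|\mathsf E[D^\top D]\|\le\nu\mu^2,\qquad \|\mathsf E[DD^\top]\|\le\nu\mu^2 ,$$

with expectations in steady state.

This allows the noise in $f$ to grow linearly with $\|\theta-\theta^*\|$, as it does in TD-learning.

*Batch Zap* starts from $\theta_0=0$ and $\Delta_0=\Delta$, and iterates

$$\theta_{k+1}=\theta_k-\alpha_k\hat A_k^{-1}\hat f_k,\qquad \alpha_k=\min\Big\{1,\frac{\mu^2}{4L\Delta_k}\Big\},\qquad \Delta_{k+1}=\Big(1-\frac{\alpha_k}2\Big)\Delta_k \tag{2}$$

until $\Delta_k\le\varepsilon$. Here $\hat f_k$ and $\hat A_k$ are sample averages at $\theta_k$, specified in Appendix C. They replace the running average used in [1].

The notation $\tilde O$ hides powers of logarithms of $d,T,\kappa,\nu,\sigma/\varepsilon,\Delta/\varepsilon$ and $1/q$.

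**Theorem 2.3.** *Suppose that A1 and A2 hold, and that $0<\varepsilon\le\mu^2/(2L)$.*

(i) *With probability at least $1-q$, batch Zap achieves $\|\bar f(\theta)\|\le\varepsilon$ using*

$$\tilde O\big(\tau\,[\,(1+\nu)T+\sigma^2/\varepsilon^2\,]\big)\quad\text{samples.}$$

(ii) *Let $T$ be large and $\kappa\ge\log^7T$. Any algorithm that achieves this residual with probability $3/4$ on all such problems with i.i.d. $\Phi$ and $d\le T^8$ needs at least*

$$c\,\big[\,(1+\nu)T/\log^CT+\sigma^2/\varepsilon^2\,\big]\quad\text{samples.}$$

(iii) *If $\|f(\theta,z)-\bar f(\theta)\|\le\sigma$ for all $\theta,z$, then starting with Algorithm 1 replaces the term $(1+\nu)T$ in (i) by $(1+\nu+\sigma^2/e^2)\,T^{1-1/(320\kappa^2)}$.*

(iv) *Given $n$ samples, run (i) with $\varepsilon=n^{-1/3}$ and $q=1/n$. Use all remaining samples for one undamped Newton step, and call the result $\hat\theta_n$. Then*

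$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow N(0,\Sigma^*),\qquad \Sigma^*=A(\theta^*)^{-1}\Sigma\,A(\theta^*)^{-\top},$$

*where $\Sigma$ is the asymptotic covariance of $\{f(\theta^*,\Phi_k)\}$.*

The matrix $\Sigma^*$ is the optimal covariance discussed in [1].

### 2.4 Consequence for Q-learning

The hard maps occur as Galerkin relaxations. Consider an MDP with $d$ states, one action, reward vector $r$ and discount factor $\beta$. Let its transition matrix $P$ be irreducible, with invariant pmf $\varpi$. Take the eligibility vector at state $x$ to be the $x$th unit vector divided by $\varpi(x)$. The mean field of Q-learning is then $r+(\beta P-I)Q^\theta$.

For a map $F$ from Thm. 2.2, the architecture

$$Q^\theta=(I-\beta P)^{-1}(r-F(\theta))$$

has mean field $F$. It is smooth and Lipschitz, it contains the true Q-function, and it satisfies all hypotheses of [1, Thm. 2.2]. So Thm. 2.2 applies to every method that accesses the architecture through values and derivatives, even when the MDP is known.

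# Appendix

## A Proof of Thm. 2.1

Rescale so that $\mu=L=1$. Then $\Delta=T$ and $e=1/(256\kappa)$.

**Lemma A.1.** *Suppose that $\|\bar f(\theta)\|\le s$, $\|\hat f-\bar f(\theta)\|\le s/8$ and $\|\hat A-A(\theta)\|\le1/8$. Let $\alpha=\min\{1,1/(4s)\}$. Then*

$$\|\bar f(\theta-\alpha\hat A^{-1}\hat f)\|\le(1-\alpha/2)s .$$

*Proof.* The vector $h=\hat A^{-1}\hat f$ has norm at most $9s/7$, and

$$\bar f(\theta)-\alpha A(\theta)h=(1-\alpha)\bar f(\theta)+\alpha\big[\bar f(\theta)-\hat f+(\hat A-A(\theta))h\big].$$

The bracket has norm at most $s/8+9s/56=2s/7$. The Taylor remainder is at most $\frac12\alpha^2(9s/7)^2\le\frac{81}{392}\alpha s$. Finally, $\frac27+\frac{81}{392}<\frac12$. ∎

*Correctness.* Each recursive call at least halves $\ell$, so the recursion terminates. In line 1 the initial residual $\|\bar f(\theta)-b\|$ is at most $1/4$. Lemma A.1, applied to $\bar f-b$, halves this bound at each step until it is at most $e$. By induction, every call has a valid input and returns a point with $\|\bar f-b\|\le e$.

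*Cost.* Let $g=\bar f^{-1}$, which is 1-Lipschitz. Define the slope of a call by $v=(g(b)-g(a))/\ell$, with $v=0$ if $\ell=0$, so that $\|v\|\le1$. Put $\gamma=1/(320\kappa^2)$ and $\varrho=1-\gamma$. We show by induction on the recursion that the number of leaves below a call is at most

$$\max\big\{1,\ \tfrac14(32\ell)^\varrho(5-\|v\|^2)\big\}. \tag{3}$$

This holds at a leaf. Suppose that $\ell>1/8$.

If line 4 is used, the two subcalls have lengths $\ell/2$ and at most $\ell/4$. Their leaves number at most

$$\tfrac54(32\ell)^\varrho(2^{-\varrho}+4^{-\varrho})\le(32\ell)^\varrho,$$

which is bounded by (3).

If line 5 is used, let $v_1,v_2$ be the slopes of the two halves, so that $v=(v_1+v_2)/2$. The points $\theta$ and $\theta_1$ are within $e$ of $g(a)$ and $g(m)$. Hence $\|\theta_2-g(b)\|\le\frac\ell2\|v_1-v_2\|+3e$, and

$$\ell/4<\|a'-b\|\le\tfrac{\kappa\ell}2\|v_1-v_2\|+4\kappa e .$$

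Since $4\kappa e<\ell/8$, it follows that $\|v_1-v_2\|>1/(4\kappa)$. The parallelogram law gives

$$\tfrac12(\|v_1\|^2+\|v_2\|^2)\ge\|v\|^2+5\gamma .$$

The leaves therefore number at most

$$\tfrac14(32\ell)^\varrho\,2^{\gamma}\,(5-\|v\|^2-5\gamma)\le\tfrac14(32\ell)^\varrho(5-\|v\|^2)\,2^\gamma(1-\gamma).$$

As $2^\gamma(1-\gamma)\le1$, this proves (3).

The initial call has $\ell\le T+1$. Each leaf costs $\lceil\log_264\kappa\rceil$ evaluations, and each internal node costs one. ∎

## B Proof of Thm. 2.2

### B.1 A cascade of reflections

Let $\eta$ be smaller than a suitable absolute constant, and let $N\ge1$ be an integer. Set

$$p=1-4\eta,\qquad p_0=1/32,\qquad t_*=8\eta^{-8/p_0},\qquad \delta=\eta^5/N .$$

Choose a smooth function $\chi$ with

- $\chi(s)=2\delta^2$ for $|s|\le\delta$, and $\chi(s)=s^2$ for $|s|\ge2\delta$;
- $0\le\chi(s)-s^2\le2\delta^2$ and $|\chi''|\le C$.

Then $|\chi'(s)|\le C|s|$ and $|\chi'(s)-2s|\le C\delta$.

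Choose a smooth nondecreasing function $P$ with $|tP'(t)|\le C$, equal to $0$ on $(0,4]$, to $p_0$ on $[8,t_*]$, and to $p$ on $[2t_*,\infty)$. Define an angle $\varphi(t)\in(0,\pi/2]$ by

$$\tan\frac{\varphi(t)}2=\exp\Big(-\int_1^t\frac{P(s)}{2s}\,ds\Big).$$

Then $\varphi=\pi/2$ on $[1,4]$. With $a=\sin\varphi$,

$$\varphi'=-\frac{Pa}{2t},\qquad |\varphi''|\le\frac{Ca}{t^2},\qquad a^2\le8t_*t^{-p}\qquad(t\ge1), \tag{4}$$

$$a\le\min\{2\eta^4,\ 3\eta^4(t_*/t)^{1/4}\}\qquad(t>t_*). \tag{5}$$

Define a smooth map $G:\mathbb R^N\to\mathbb R^N$, $x=G(y)$, as follows. Start with the *carry* $c_1=y_1$. Given $c_j$, let

$$Y_j=1+\sum_{k>j}\chi(y_k),\qquad r_j=\sqrt{c_j^2+Y_j},\qquad w_j=\sqrt{\eta^2+Y_j/r_j^2},\qquad t_j=r_j(1+w_j).$$

Let $\varphi_j=\varphi(t_j)$, $a_j=\sin\varphi_j$, $b_j=\cos\varphi_j$ and $P_j=P(t_j)$. For $j<N$ set

$$c_{j+1}=b_jc_j+a_jy_{j+1},\qquad x_j=a_jc_j-b_jy_{j+1}, \tag{6}$$

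and finish with $x_N=c_N$. Step (6) is a reflection, so also

$$c_j=b_jc_{j+1}+a_jx_j,\qquad y_{j+1}=a_jc_{j+1}-b_jx_j. \tag{7}$$

In particular $\|G(y)\|=\|y\|$, and

$$r_j^2=1+\sum_{k\ge j}x_k^2+\sum_{k>j}\big(\chi(y_k)-y_k^2\big). \tag{8}$$

Thus $t_j$ is approximately the sum of the tail norms of $x$ and of $y$.

We have $\eta\le w_j\le3/2$ and $r_j\le t_j\le\frac52r_j$. Moreover

$$r_j^2-r_{j+1}^2\ge x_j^2,\qquad Y_j-Y_{j+1}\ge y_{j+1}^2, \tag{9}$$

so $r_j$, $Y_j$, $t_j$ and $P_j$ are nonincreasing in $j$.

Put $m_j=x_j^2+y_{j+1}^2$, with $y_{N+1}=0$. By (6)–(8),

$$a_j^2(c_j^2+c_{j+1}^2)\le4m_j,\qquad 1+\sum_{k\ge j}m_k\le2r_j^2,\qquad \sum_j m_j/r_j^4\le4. \tag{10}$$

The weighted Hardy inequality [20] states that the operator taking a sequence to its weighted averages over initial segments has norm at most 2 on the weighted $\ell^2$ space. Applied in reverse order with weights $m_j$, it gives for every $z\in\mathbb R^N$

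$$\sum_j\frac{m_j}{r_j^4}\Big(\sum_{k\ge j}\sqrt{m_k}\,|z_k|\Big)^2\le16\|z\|^2. \tag{11}$$

By (10), the sum of $m_j/r_j^2$ over indices with $t_j\in(t,2t]$ is at most $50$. Summing over dyadic ranges and using (5),

$$\sum_{j:\,t_j>t_*}a_j\,m_j/r_j^2\le C\eta^4. \tag{12}$$

### B.2 Perturbations of the carry decay in both directions

The angle $\varphi_j$ can be regarded as a function of $(c_j,Y_j)$ or of $(c_j,r_j^2)$, because

$$t=r+\sqrt{Y+\eta^2r^2}=r+\sqrt{(1+\eta^2)r^2-c^2}.$$

Define the decreasing functions

$$\omega_1(w)=\frac{1+\eta^2/w}{1+w},\qquad \omega_2(w)=\frac1{w(1+w)},\qquad w\ge\eta .$$

They satisfy $\omega_1\le1$ and $\omega_2\le1/\eta$. From (4),

$$\partial_c\varphi\big|_{Y}=-\frac{Pac}{2r^2}\,\omega_1(w),\qquad \partial_c\varphi\big|_{r}=\frac{Pac}{2r^2}\,\omega_2(w),\qquad \big|\partial_Y\varphi|_c\big|+\big|\partial_{r^2}\varphi|_c\big|\le\frac{Ca}{\eta r^2}. \tag{13}$$

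In Section B.3 the carry perturbations in (6) and (7) will be seen to have multipliers

$$\lambda_j=b_j+\frac{P_j}2\,\omega_1(w_j)\frac{a_jc_jx_j}{r_j^2},\qquad \tilde\lambda_j=\frac{b_j}{1+\xi_j},\qquad \xi_j=\frac{P_j}2\,\omega_2(w_j)\frac{a_jc_jy_{j+1}}{r_j^2}.$$

Since $r_j^2w_j^2\ge Y_j\ge y_{j+1}^2$,

$$|\xi_j|\le\frac{P_ja_j|y_{j+1}|}{2r_jw_j}\le\frac{P_ja_j|y_{j+1}|}{2\sqrt{Y_j}}\le\frac12. \tag{14}$$

Individual multipliers may exceed one. The next lemma controls their products, and it is the reason for the choice of $t_j$.

**Lemma B.1.** *For every $y$ and every interval $I\subset\{1,\dots,N-1\}$,*

$$\max\Big\{\prod_{j\in I}|\lambda_j|,\ \prod_{j\in I}\tilde\lambda_j\Big\}\le\frac C\eta\exp\Big(-\eta\sum_{j\in I}a_j^2\Big).$$

*Proof.* Since $t_j$ is monotone, $I$ splits into an interval on which $t_j\le t_*$ and one on which $t_j>t_*$. It suffices to prove the bound on each with prefactor $C\eta^{-1/2}$. Drop the index $j$, and write $k=c_j/r_j$, $u=x_j/r_j$ and $y=y_{j+1}$. Note that $|k|,|u|<1$.

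*Case 1: $t_j\le t_*$.* Here $P\le p_0$. Using $b\le1-a^2/2$, (14) and the AM–GM inequality,

$$|\lambda|\le\exp\big(-a^2/4+p_0^2u^2\big),\qquad \tilde\lambda\le be^{2|\xi|}\le\exp\big(-a^2/4+p_0^2y^2/Y\big).$$

By (9), $u^2\le\log(r_j^2/r_{j+1}^2)$ and $y^2/Y\le\log(Y_j/Y_{j+1})$. Each of these sums to at most $2\log t_*$. The prefactor is at most $t_*^{2p_0^2}\le C\eta^{-1/2}$.

*Case 2: $t_j>t_*$.* Let $k'=c_{j+1}/r_{j+1}$ and $w'=w_{j+1}$. By (7) and (9),

$$k'^2\ge\frac{(k-au)^2}{(1-a^2)(1-u^2)}\ge(k^2-2aku)(1+a^2+u^2).$$

Put $E=a(a^2+u^2)$. Since $w^2=1+\eta^2-k^2$,

$$\begin{aligned}
w^2-w'^2=k'^2-k^2&\ge(ku-a)^2-a^2(1-k^2)-2E\\
&\ge(ku-a)^2-a^2w^2-2E\\
&\ge2w\big[aku-a^2(1+w)\big]-2E .
\end{aligned}$$

The last step is $(ku-a-aw)^2\ge0$. Because $w^2-w'^2\le2w(w-w')$, this gives

$$aku-a^2(1+w)\le w-w'+E/\eta .$$

Let $W_i(w)=\int_\eta^w\omega_i$ for $i=1,2$. These functions are concave, so

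$$\omega_i(w)\big[aku-a^2(1+w)\big]\le W_i(w)-W_i(w')+E/\eta^2. \tag{15}$$

Consider $\lambda$, which is positive by (5). We have $\omega_1(w)(1+w)\le1+\eta$ and $1-p(1+\eta)\ge3\eta$. Hence (15) gives

$$\log\lambda\le-\tfrac32\eta a^2+\tfrac P2\big[W_1(w)-W_1(w')\big]+E/\eta^2. \tag{16}$$

For $\tilde\lambda$, use $-y/r=(u-ak)/b$, $1/b-1\le a^2$ and $1-k^2\le w^2$ to obtain

$$-aky/r\le aku-a^2k^2+2a^3\le\big[aku-a^2(1+w)\big]+a^2w(1+w)+2E .$$

Also $\log\tilde\lambda\le-a^2/2-\xi+\xi^2$, and $\xi^2\le a^2m_j/(\eta r)^2$ by (14). Therefore (15) gives

$$\log\tilde\lambda\le-2\eta a^2+\tfrac P2\big[W_2(w)-W_2(w')\big]+\frac{2E+a^2m_j/r^2}{\eta^2}. \tag{17}$$

Now sum (16) and (17) over the interval. The error terms containing $a^3/\eta^2$ are at most $4\eta^2a^2$, so the coefficient of $a^2$ remains at most $-\eta$. The other error terms sum to at most $C\eta^2$ by (12).

Since $P_j\in[0,1]$ is nonincreasing and $W_i\ge0$, summation by parts gives

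$$\sum_jP_j\big[W_i(w_j)-W_i(w_{j+1})\big]\le W_i(3/2)\le\log(2/\eta).$$

The prefactor is again at most $C\eta^{-1/2}$. ∎

**Lemma B.2.** *If $z_{j+1}=\lambda_jz_j+a_je_j$ for $j<N$, then*

$$\max_j|z_j|+\Big(\sum_{j<N}a_j^2(z_j^2+z_{j+1}^2)\Big)^{1/2}\le C\eta^{-2}\big(|z_1|+\|e\|\big).$$

*The same holds, with $z_N$ in place of $z_1$, if $z_j=\tilde\lambda_jz_{j+1}+a_je_j$.*

*Proof.* Let $S_j=\sum_{k<j}a_k^2$ and $K_{ij}=e^{-\eta|S_i-S_j|}$. Since $a_k\le1$, we have $\sum_ia_i^2K_{ij}\le C/\eta$ for each $j$. Lemma B.1 gives

$$|z_j|\le\frac C\eta\Big(K_{1j}|z_1|+\sum_iK_{ij}a_i|e_i|\Big).$$

By Cauchy–Schwarz, the square of the last sum is at most $(C/\eta)\sum_iK_{ij}e_i^2$. This bounds the maximum. Multiplying by $a_j^2$ and summing over $j$ bounds the weighted sum, since shifting an index by one changes $K_{ij}$ by a bounded factor. The backward recursion is treated in the same way. ∎

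### B.3 Bounds on derivatives

**Lemma B.3.** *The map $G$ is a diffeomorphism. With $H=G^{-1}$, uniformly on $\mathbb R^N$ and in $N$,*

$$\|\partial G\|\le C\eta^{-3},\qquad \|\partial H\|\le C\eta^{-4},\qquad \|\partial^2H\|\le\eta^{-C}.$$

*Proof.* Dots denote derivatives along a line $y+s\dot y$ with $\|\dot y\|=1$.

*Upper bound on $\partial G$.* Differentiating (6),

$$\dot c_{j+1}=b_j\dot c_j+a_j\dot y_{j+1}-x_j\dot\varphi_j,\qquad \dot x_j=a_j\dot c_j-b_j\dot y_{j+1}+c_{j+1}\dot\varphi_j. \tag{18}$$

Write $\dot\varphi_j=(\partial_c\varphi|_Y)\dot c_j+a_j\psi_j$. By (13),

$$|\psi_j|\le\frac{C|\dot Y_j|}{\eta r_j^2}\le\frac C{\eta r_j^2}\sum_{k\ge j}\sqrt{m_k}\,|\dot y_{k+1}|,$$

so $\sum_jm_j\psi_j^2\le C\eta^{-2}$ by (11). The carry obeys

$$\dot c_{j+1}=\lambda_j\dot c_j+a_j(\dot y_{j+1}-x_j\psi_j).$$

Lemma B.2 bounds $\max|\dot c_j|$ and the weighted norm of $\dot c$ by $C\eta^{-3}$. By (10), (13) and (18),

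$$|\dot x_j|\le2a_j|\dot c_j|+|\dot y_{j+1}|+2\sqrt{m_j}|\psi_j| .$$

Together with $\dot x_N=\dot c_N$, this gives $\|\dot x\|\le C\eta^{-3}$.

*Lower bound on $\partial G$.* Differentiating (7),

$$\dot c_j=b_j\dot c_{j+1}+a_j\dot x_j-y_{j+1}\dot\varphi_j,\qquad \dot y_{j+1}=a_j\dot c_{j+1}-b_j\dot x_j+c_j\dot\varphi_j .$$

Now write $\dot\varphi_j=(\partial_c\varphi|_r)\dot c_j+a_j\tilde\psi_j$. By (8) and (13),

$$|\tilde\psi_j|\le\frac C{\eta r_j^2}\Big(\sum_{k\ge j}\sqrt{m_k}\,|\dot x_k|+\delta\sqrt N\Big).$$

Let $X=\|\dot x\|+\eta^5$. Then $\sum_jm_j\tilde\psi_j^2\le C\eta^{-2}X^2$ by (10) and (11). The carry obeys

$$\dot c_j=\tilde\lambda_j\dot c_{j+1}+a_j\,\frac{\dot x_j-y_{j+1}\tilde\psi_j}{1+\xi_j},\qquad \dot c_N=\dot x_N .$$

Lemma B.2 bounds $|\dot y_1|=|\dot c_1|$ and the weighted norm of $\dot c$ by $C\eta^{-3}X$. Finally,

$$|\dot y_{j+1}|\le a_j|\dot c_{j+1}|+|\dot x_j|+\eta^{-1}a_j|\dot c_j|+2\sqrt{m_j}|\tilde\psi_j| .$$

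Thus $1=\|\dot y\|\le C\eta^{-4}(\|\dot x\|+\eta^5)$, and so $\|\dot x\|\ge c\eta^4$ for small $\eta$. Hadamard's theorem shows that $G$ is a diffeomorphism, with $\|\partial H\|\le C\eta^{-4}$.

*Second derivatives.* Let $\lesssim$ hide a factor $\eta^{-C}$. We have $|\dot c_j|\lesssim1$, $|\dot Y_j|\lesssim r_j$ and $|\ddot Y_j|\lesssim1$.

The function $t(c,Y)$ has degree one under the scaling $(c,Y)\mapsto(sc,s^2Y)$, and its first two derivatives are $\lesssim1$ on $\{r=1\}$. With (4), this gives

$$|\dot\varphi_j|\lesssim a_j,\qquad \big|\ddot\varphi_j-(\partial_c\varphi|_Y)\ddot c_j\big|\lesssim a_j/r_j^2 .$$

Differentiating (18),

$$\begin{aligned}
\ddot c_{j+1}&=b_j\ddot c_j-x_j\ddot\varphi_j+\dot\varphi_j(-a_j\dot c_j+b_j\dot y_{j+1}-\dot x_j),\\
\ddot x_j&=a_j\ddot c_j+c_{j+1}\ddot\varphi_j+\dot\varphi_j(b_j\dot c_j+a_j\dot y_{j+1}+\dot c_{j+1}).
\end{aligned}$$

Define

$$B_j=\sqrt{m_j}/r_j^2+a_j(|\dot c_j|+|\dot c_{j+1}|)+|\dot y_{j+1}|+|\dot x_j| .$$

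Then $\|B\|\lesssim1$ by (10) and the first part of the proof. We have $\ddot c_1=0$ and $\ddot c_{j+1}=\lambda_j\ddot c_j+a_je_j$ with $|e_j|\lesssim B_j$. Also $|\ddot x_j|\lesssim a_j|\ddot c_j|+B_j$ and $\ddot x_N=\ddot c_N$.

Lemma B.2 gives $\|\ddot x\|\lesssim1$, so $\|\partial^2G\|\lesssim1$ by polarization. The identity $\partial^2H=-\partial H\,\partial^2G[\partial H,\partial H]$ completes the proof. ∎

### B.4 One coordinate per query

For $1\le J\le N$, let $U_J=\{x:|x_k|<\delta\text{ for all }k\ge J\}$. Let $\Pi_J$ be the projection onto the first $J$ coordinates.

**Lemma B.4.**

(i) *For $x\in U_J$,*

$$H(x)-x=\Pi_J\big[H(\Pi_Jx)-\Pi_Jx\big]. \tag{19}$$

(ii) *Suppose that $1\le N\le R^p/(2048\,t_*)$. If $x\in U_N$ and $\|x\|\le R$, then $|H(x)_1|<R/4$.*

*Proof.* (i) Let $y=H(x)$. For $j\ge J$, (8) gives $r_j^2\le2$. Hence $t_j\le4$, $a_j=1$ and $b_j=0$. It follows from (6) that $c_J=x_J$, and that $y_k=x_k$ for $k>J$.

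Replace $y$ by $\Pi_Jy$. This changes no $Y_j$, because $\chi$ is constant on $[-\delta,\delta]$. The steps with $j<J$ are therefore unchanged, and the later steps still have $r_j^2\le2$. Thus $G(\Pi_Jy)=\Pi_Jx$, which proves (19).

(ii) By (7), $|y_1|\le|x_N|+\sum_{j<N}a_j|x_j|$. By (4), (9) and $r_1^2\le2R^2$,

$$\sum_{j<N}a_j^2x_j^2\le8t_*\int_0^{2R^2}s^{-p/2}\,ds\le32\,t_*R^{2-p}.$$

Cauchy–Schwarz gives $|y_1|\le1+R/8$, and this is less than $R/4$ because $R>8$. ∎

### B.5 Random embedding

Let $R$ satisfy the condition in Lemma B.4(ii), and set

$$d=N+\lceil2R^2\delta^{-2}\log(16N^2)\rceil .$$

Let $V=[v_1,\dots,v_N]$ be a uniformly random $d\times N$ matrix with orthonormal columns. Define

$$H_V(z)=z+V\big(H(V^\top z)-V^\top z\big),\qquad \Lambda(\theta)=\sqrt{1+\|\theta\|^2/R^2},$$

$$F(\theta)=\Lambda(\theta)\,H_V\big(\theta/\Lambda(\theta)\big)-Rv_1 .$$

*Regularity.* The map $\theta\mapsto z=\theta/\Lambda(\theta)$ is 1-Lipschitz, and $\|z\|<R$. Direct calculation gives

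$$\partial F(\theta)=\partial H_V(z)\big(I-zz^\top/R^2\big)+H_V(z)z^\top/R^2 .$$

Since $H_V$ preserves norms, the inverse of $F+Rv_1$ has the same form, with $H_V^{-1}$ in place of $H_V$. Lemma B.3 therefore gives

$$\|(\partial F)^{-1}\|\le K_1:=C\eta^{-3},\qquad \|\partial F\|\le K_2:=C\eta^{-4},\qquad \mathrm{Lip}(\partial F)\le K_3:=\eta^{-C}.$$

*A small residual requires the last coordinate.* Suppose that $\|F(\theta)\|\le R/2$. Norm preservation gives $\|\theta\|\le3R/2$, so $\Lambda(\theta)<2$. Then

$$H(V^\top z)_1=v_1^\top H_V(z)\ge\frac R{2\Lambda(\theta)}>\frac R4 .$$

By Lemma B.4(ii), $V^\top z\notin U_N$.

*Counting queries.* Fix the random seed of an algorithm that makes at most $N-1$ queries. Regard its output as one further query, and let $z_i$ correspond to the $i$th query.

Consider an idealized run in which query $i$ is answered after replacing $H(x)-x$ by the right side of (19) with $J=i$. That answer depends only on $v_1,\dots,v_i$. Hence $z_i$ depends only on $v_1,\dots,v_{i-1}$.

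Conditionally on these vectors, each $v_k$ with $k\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. The spherical cap bound gives

$$\mathsf P\{|v_k^\top z_i|\ge\delta\}\le2\exp\Big(-\frac{(d-N)\delta^2}{2R^2}\Big)\le\frac1{8N^2}.$$

So with probability at least $7/8$, $V^\top z_i\in U_i$ for every $i$. The sets $U_i$ are open. On this event, (19) and induction show that the idealized and true runs receive the same germs. The output then has $V^\top z\in U_N$, so $\|F\|>R/2$ there.

*Choice of parameters.* The map $K_1F$ satisfies A1 with $\mu=1$, $\kappa=K_1K_2$, $L=K_1K_3$ and $\Delta=K_1R$. Given $\kappa\ge\kappa_0$ and $T$, choose $\eta=C\kappa^{-1/7}$ so that $K_1K_2=\kappa$. Then set

$$R=\frac T{K_1^2K_3},\qquad N=\Big\lfloor\frac{R^p}{2048\,t_*}\Big\rfloor .$$

If the constant in the theorem is large enough, then $n_*\le R^p/(4096\,t_*)$. So $n_*\ge1$ implies $N\ge n_*$. Also $N\le R$ and $\eta^{-5}\le R\le T$, which gives $d\le T^8$. Rescaling $\theta$ and $F$ produces any prescribed $\mu,L,\Delta$ with this value of $T$. ∎

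## C Proof of Thm. 2.3

Rescale again so that $\mu=L=1$.

**(i)** In (2), $\Delta_k$ decreases by $1/8$ per step while it exceeds $1/4$, and halves thereafter. So there are $K=O(T+\log(1/\varepsilon))$ steps, and $\sum_{k<K}\Delta_k^{-2}\le C\varepsilon^{-2}$. At step $k$, average

$$n_k=\big\lceil C(1+\nu+\sigma^2/\Delta_k^2)\log(2dK/q)\big\rceil$$

samples. Suppose first that the samples are i.i.d.

If $\|\bar f(\theta_k)\|\le\Delta_k$, then $\|\theta_k-\theta^*\|\le\Delta_k$. The noise at $\theta_k$ is

$$f(\theta^*,z)+\int_0^1D\big(\theta^*+s(\theta_k-\theta^*),z\big)(\theta_k-\theta^*)\,ds .$$

Both terms have mean zero. The first has norm at most $\sigma$. The second has norm at most $\nu\Delta_k$ and second moment at most $\nu\Delta_k^2$.

We use the matrix Bernstein inequality [21]. Consider i.i.d. centered matrices of size at most $d\times d$, with norm at most $B$ and with both second-moment matrices of norm at most $v$. Their average has norm at most $t$ with probability $1-q'$ once the number of terms exceeds $C(v/t^2+B/t)\log(2d/q')$.

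It follows that the hypotheses of Lemma A.1 hold with $s=\Delta_k$, except with conditional probability $q/(2K)$. By induction, $\|\bar f(\theta_K)\|\le\varepsilon$ with probability at least $1-q/2$.

For a Markov chain, let $n'=\sum_kn_k$ and retain one sample in every $\tau\lceil\log_2(2n'/q)\rceil$. Given the past, each retained sample is within $q/(2n')$ of stationarity in total variation. So the retained sequence can be coupled with an i.i.d. sequence, with failure probability at most $q/2$. This proves (i).

**(ii)** It suffices to prove the two lower bounds separately.

Take $\bar f$ from Thm. 2.2 with condition number $\kappa_1=\log^7T$, so that $n_*\ge T/\log^CT$. Let $\Phi$ be i.i.d. Bernoulli with mean $\pi=\min\{1,\kappa_1^2/\nu\}$, and put

$$f(\theta,z)=z\bar f(\theta)/\pi .$$

Then $f(\theta^*,z)=0$. If $\pi=1$, then $D=0$. Otherwise $\|D\|\le\kappa_1/\pi\le\nu$, and both second moments are at most $\kappa_1^2/\pi=\nu$. So A2 holds.

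A sample with $z=0$ carries no information about $\bar f$. With at most $n_*/(8\pi)$ samples, Markov's inequality shows that fewer than $n_*$ are informative, with probability at least $7/8$. By Thm. 2.2 the success probability is at most $1/4$. Since $1/\pi\ge(1+\nu)/(2\kappa_1^2)$, this gives the first term.

For the second term we may assume $\varepsilon\le\sigma/8$, since otherwise it is bounded and is absorbed by the first. Take $d=1$ and $f(\theta,z)=z-\theta$, where $z\in\{\pm\sigma/2\}$ has mean $2\varepsilon$ or $-2\varepsilon$. Both problems satisfy A1 and A2, and a residual of at most $\varepsilon$ distinguishes them. Their relative entropy per sample is at most $C\varepsilon^2/\sigma^2$. By Pinsker's inequality, $c\sigma^2/\varepsilon^2$ samples are necessary.

**(iii)** By the same concentration and coupling arguments, $\tilde O(\tau(1+\nu+\sigma^2/e^2))$ samples per evaluation make all evaluations in Algorithm 1 accurate, with probability $1-q/2$. Apply Thm. 2.1, and then apply (i) from its output with $T=1$.

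**(iv)** The first stage uses a deterministic number $o(n)$ of samples. With probability tending to one it ends at a point $\theta$ with $\|\theta-\theta^*\|\le n^{-1/3}$.

Let $Z_n$ be the average of $f(\theta^*,\Phi_k)$ over the remaining samples. Conditionally on the first stage, A2 and geometric mixing show that the final averages satisfy

$$\hat A=A(\theta)+O_P(n^{-1/2}),\qquad \hat f=\bar f(\theta)+Z_n+O_P(n^{-5/6}),\qquad Z_n=O_P(n^{-1/2}).$$

By A1, $\bar f(\theta)=A(\theta)(\theta-\theta^*)+O_P(n^{-2/3})$ and $A(\theta)=A(\theta^*)+O_P(n^{-1/3})$. Hence

$$\hat\theta_n-\theta^*=\theta-\theta^*-\hat A^{-1}\hat f=-A(\theta^*)^{-1}Z_n+O_P(n^{-2/3}).$$

The central limit theorem for finite Markov chains gives $\sqrt nZ_n\Rightarrow N(0,\Sigma)$, which completes the proof. ∎
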